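\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Joint Cost of Limited Memory and Inexact Information\\ in Minimizing Nonconvex Max-Type Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bundle methods for large nonsmooth problems can store only a few vectors, and they often receive inexact information. We determine what these two restrictions cost together. The objective is a nonconvex maximum of functions on $\R^n$ with $\rho$-Lipschitz gradients, whose nearly active pieces locally span a space of dimension $k$. The oracle evaluates a piece that is within $\bar q$ of the maximum, and the method keeps $mn$ bits between oracle calls. Arithmetic and random bits are free. Let $\Delta$ bound the initial gap, and let $\chi=\rho\bar q/\eps^2$ be below a small constant. Up to logarithmic factors, the optimal number of calls for getting within $\eps/\rho$ of an $\eps$-stationary point is
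\[
k\left[\Big(\frac km\Big)^{1/3}+\frac km\,\chi^2\right]\frac{\rho\Delta}{\eps^2}.
\]
This holds when $n$ and the admissible Lipschitz constant are polynomially large, $\rho\Delta/\eps^2$ exceeds a constant, $m$ lies between a logarithm and a small multiple of $k$, and $(k/m)\chi^2\le k^{2/3}$. The upper bound is attained by a new sketched bundle method. The lower bound applies to every randomized method.
\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 90C06, 90C60, 49J52, 65K05

\section{Introduction}

Many nonsmooth objective functions are pointwise maxima of smooth ones. They appear in robust design, exact penalization, semi-infinite programming and data fitting. In large instances, the number of pieces that matter near a point is often much smaller than the number of variables, yet much larger than the number of gradients that can be stored. The limited memory bundle method (LMBM) \cite{HMM} responds to the shortage of storage by keeping only a few vectors.

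A second difficulty is that the maximum is itself the value of an optimization problem, which is often solved only approximately. Bundle methods for inexact information are studied in \cite{Kiwiel,HSS}. Recently, Lampainen, Joki, Karmitsa and M\"akel\"a \cite{LJKM} treated both difficulties in one nonconvex method and analyzed its asymptotic behavior under a boundedness assumption on the convexification parameters. Their work raises a quantitative question. How many evaluations does a shortage of memory cost, and does it make a method more sensitive to errors?

In this paper, we answer this question for the problem
\begin{equation}\label{problem}
\begin{cases}
\text{minimize} & f(x)=\max_{\omega\in\Omega}F_\omega(x)\\
\text{subject to} & x\in\R^n .
\end{cases}
\end{equation}
A method sees only the value and the gradient of one nearly active piece per call. Our assumptions, stated precisely in Section \ref{sec_conv}, are the following:
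\begin{itemize}
\item the pieces have $\rho$-Lipschitz gradients, and the initial gap is at most $\Delta$;
\item on balls of radius $\eps/\rho$, the nearly active pieces have gradients of norm at most $L$ and span a space of dimension at most $k$; and
\item the selected piece depends only on the query point, and the errors are bounded by $\bar q$ in values and $\bar r$ in gradients.
\end{itemize}
The dimension condition holds for maxima of $k$ functions and for compositions of a convex function with a smooth map into $\R^k$. Put
\[
T_\eps=\frac{\rho\Delta}{\eps^2},\qquad \chi=\frac{\rho\bar q}{\eps^2}+\frac{\bar r}{\eps},\qquad \Lambda=\ln\frac{2kT_\eps L}{\eps}.
\]
For polynomially large $n$, small $\chi$ and $\Lambda\lesssim m\le k$, we give a method that stores $mn$ bits and finds an approximately stationary point with
\begin{equation}\label{law}
kT_\eps\big[(k/m)^{1/3}+(k/m)\chi^2\big]
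\end{equation}
calls, up to a factor $O(\Lambda^5)$ (Theorem \ref{thm_upper}). We then show that no randomized method with this memory does better (Theorem \ref{thm_lower}). The lower bound uses $\bar r=0$. It requires that $k/m$ and $T_\eps$ exceed a constant and that $L/\eps$ and $n$ are polynomially large. It matches \eqref{law} when $(k/m)\chi^2\le k^{2/3}$, which is automatic if $m\ge k^{1/3}$ or the oracle is exact.

In this range, errors are harmless, up to logarithms, exactly when $\chi\lesssim(m/k)^{1/3}$. With an exact oracle, the cost is $k^{4/3}m^{-1/3}T_\eps$. When $\chi$ is a small constant, it rises to $k^2T_\eps/m$. Thus the accuracy needed from the oracle depends on the available memory.

The closest upper bounds known to us are as follows. The subgradient method stores $O(1)$ vectors and needs $O(T_\eps L^2/\eps^2)$ calls \cite{DD}. The prox-linear method needs $O(T_\eps)$ iterations but uses all pieces at once \cite{DP}. Zhang and Sra \cite{ZS} reach the order $\eps^{-2}$ with a black-box oracle by storing at least one cut for each smooth region; see \cite{LZ} for convex acceleration. Memory lower bounds are known for convex minimization \cite{MSSV,CP,MNS} and convex feasibility \cite{Bl,YB}, in terms of the ambient dimension. We know of no published bounds that match over a range of memory sizes and error levels for a nonconvex problem.

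Several ingredients are borrowed. Solving a problem in a random subspace and recovering a full vector from dual information appears in \cite{LP}. Acceleration from subproblems on small balls is from \cite{ball}, and the conflict between momentum and errors is analyzed in \cite{DGN}. We control the curvature of the pieces by the argument in Milman's proof of Dvoretzky's theorem \cite{MS}. Our hard function combines the walls of \cite{MSSV}, Nemirovski's function \cite{Nem}, and a nonconvex chain in the spirit of \cite{CDHS}. Lemma \ref{lem_memory} plays the role of the memory games in \cite{MSSV,CP}.

Section \ref{sec_method} describes the method and Section \ref{sec_conv} analyzes it. The lower bound is proved in Section \ref{sec_lower}, and Section \ref{sec_concl} contains concluding remarks.

\section{Sketched Limited Memory Bundle Method}\label{sec_method}

Instead of a few full subgradients, the method stores short random sketches of many subgradients. It computes aggregation multipliers from the sketches and then calls the oracle again to form the full aggregate subgradient.

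\paragraph*{Notations and preliminaries.}
The norm is Euclidean, $\partial f$ is the Clarke subdifferential, and $C$ denotes absolute constants whose value may change. We assume $k\ge2$, $T_\eps\ge1$ and $L\ge\eps$.

An index $\omega$ is \emph{nearly active} at $y$ if $F_\omega(y)\ge f(y)-\bar q$. At a point $y$, the oracle selects a nearly active index $\omega(y)$ and returns only a pair $(f_y,\xi_y)$ with
\begin{equation}\label{oracle}
|f_y-F_{\omega(y)}(y)|\le\bar q,\qquad \norm{\xi_y-\nabla F_{\omega(y)}(y)}\le\bar r .
\end{equation}
The selection $\omega(y)$ is a fixed function of $y$. The additive errors are arbitrary and may depend on the whole history. If the selected piece is active, \eqref{oracle} is the error model of \cite{LJKM}.

As in \cite{MSSV}, a \emph{method with memory $m$} keeps a state of at most $mn$ bits between calls. Its queries and its output are functions of the state, the call number and a read-only random string. The next state may also depend on the last answer. Computation between calls is unrestricted. A vector in $\R^l$ of norm at most $a$ can be stored to precision $b\le a$ in $\lceil l\log_2(3a/b)\rceil$ bits, so $m$ is the number of stored vectors up to a logarithm.

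The parameters of the method are
\begin{gather*}
\delta=\frac{\eps}{C_1\rho},\qquad T_0=\lceil C_2k\Lambda^2\rceil,\qquad s=\Big\lceil\frac{mn}{C_3k\Lambda^3}\Big\rceil,\qquad B=\frac ns,\qquad d=\frac{\delta}{2\sqrt B},\\
\frac1\tau=\Big\lfloor\min\Big\{B^{1/3},\frac1{C_4\chi}\Big\}\Big\rfloor,\qquad \eta=10^{-5}\tau\eps\delta,\qquad \mu=\frac{10^4\eta}{d^2},\qquad h=\frac d{2\tau}.
\end{gather*}
Here $C_1,\dots,C_4$ are large absolute constants, chosen in this order, and $\chi\le1/C_4$. Note that $B^{-1/3}\le\tau\le1$ and $d\le\tau\delta/2$.

\paragraph*{Bundle elements.}
Given a center $z$, we draw a uniformly random orthonormal family of $s+1$ vectors in $\R^n$. The first $s$ of them, multiplied by $\sqrt B$, are the rows of a matrix $S$. The last one is denoted by $e$. For $u\in\R^s$ with $\norm u\le d$, define
\[
\Xi(u)=S^\top u+\pi(u)e,\qquad \pi(u)=\sqrt{\delta^2-B\norm u^2}.
\]
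Then $\norm{\Xi(u)}=\delta$. Keeping this norm constant is essential: the curvature of a piece will contribute almost the same amount at all points $z+\Xi(u)$.

Let $(f_t,\xi_t)$ be the answer at the auxiliary point $z+\Xi(u_t)$. The \emph{bundle element} $(\phi_t,\sigma_t)\in\R\times\R^s$ consists of $f_t$, rounded to precision $\eta/2$, and of the tilted sketch
\begin{equation}\label{tilt}
\Xi'(u_t)^\top\xi_t=S\xi_t-\frac{B\,e^\top\xi_t}{\pi(u_t)}\,u_t,
\end{equation}
rounded to precision $\eta/(2d)$.

\paragraph*{Auxiliary points.}
The vectors $u_1,\dots,u_{T_0}$ are chosen by the following rule, with $w=\eta/d$ and $M=2L+10^4w$. Since $M/w\le CL/\eps$, the number $T_0$ is large enough for it.

\begin{lemma}\label{lem_cuts}
Let $M\ge\max\{w,\mu d\}$ and $T_0\ge Ck\ln^2(2M/w)$. There is a rule that chooses $u_t$ with $\norm{u_t}\le d$ from $\sigma_1,\dots,\sigma_{t-1}$ and has the following property. Suppose that all $\sigma_t$ have norm at most $M$ and lie within distance $w$ of one subspace $W$ of dimension at most $k$. Then, for every $u$ with $\norm u\le d$, some $t\le T_0$ satisfies
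\begin{equation}\label{nomargin}
(\sigma_t+\mu u_t)^\top(u_t-u)\le3wd .
\end{equation}
\end{lemma}
\begin{proof}
Let $U_0=\{0\}$. Obtain $U_t$ by adjoining $\sigma_t$ to $U_{t-1}$ if $\dist(\sigma_t,U_{t-1})>2w$, and let $U_t=U_{t-1}$ otherwise. If the $l$ adjoined vectors are the columns of $\Sigma$, then
\[
4^l\le\det(\Sigma^\top\Sigma/w^2)\le\det(I+\Sigma\Sigma^\top/w^2)\le\Big(1+\frac{lM^2}{kw^2}\Big)^k\exp(l).
\]
The last step uses Fischer's inequality for the blocks $W$ and $W^\perp$, followed by trace bounds. Hence $l\le l_0:=\lceil Ck\ln(2M/w)\rceil$. Through the Gram--Schmidt basis, we identify $U_t$ with the span of the first $\dim U_t$ coordinate vectors of $\R^{l_0}$.

Let $K_0$ be the ball of radius $d$ in $\R^{l_0}$. Let $u_t$ be the centroid of $K_{t-1}$, and put
\[
c_t=P_{U_t}\sigma_t+\mu u_t,\qquad K_t=\{u\in K_{t-1}\mid c_t^\top(u-u_t)\le0\},
\]
where $P_U$ is the orthogonal projection onto $U$. The set $K_{t-1}$ is symmetric in the unused coordinates, so $u_t\in U_{t-1}$ and the rule is well defined.

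Suppose that some $u$ violates \eqref{nomargin} for all $t$, and let $u'=P_{U_{T_0}}u$. The residual $\sigma_t-P_{U_t}\sigma_t$ is orthogonal to $u_t$ and has norm at most $2w$. Therefore $c_t^\top(u_t-u')>wd$, and in particular $c_t\ne0$. Since $\norm{c_t}\le2M$, the set $K_{T_0}$ contains $(1-\theta)u'+\theta K_0$ with $\theta=w/(8M)$. A cut through the centroid retains at most the fraction $1-\exp(-1)$ of the volume \cite{Gr}. Thus $T_0\le3l_0\ln(1/\theta)$, a contradiction.
\end{proof}

\paragraph*{Aggregation.}
Put $a_t(u)=\phi_t+\sigma_t^\top(u-u_t)$, and let $u^*$ minimize
\[
\psi(u)=\max_{t\le T_0}a_t(u)+\frac\mu2\norm u^2\qquad\text{over }\norm u\le d.
\]
By the minimax theorem, there are multipliers $\lambda_t\ge0$ with sum one such that $u^*$ also minimizes $\sum_t\lambda_ta_t(u)+\frac\mu2\norm u^2$ over this ball, with the same value. Consequently,
\[
u^*=-\nu\sigma,\qquad\text{where}\quad \sigma=\sum_t\lambda_t\sigma_t\quad\text{and}\quad \nu=\min\{1/\mu,\,d/\norm\sigma\}.
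\]
Let $t^*$ minimize $\phi_t+\frac\mu2\norm{u_t}^2$. We call the oracle once more at each auxiliary point and accumulate the \emph{aggregate subgradient} $\tilde\xi=\sum_t\lambda_t\xi_t$ from the new answers. Partial sums are rounded to precision $\rho\delta/T_0$. The auxiliary points are functions of the stored data and the random string, so they are reproduced exactly.

\paragraph*{Serious and null steps.}
The method works in cycles, each with a fixed basic point $x$. A serious step moves a point $y$ and lowers a level $\hat f$. A null step corrects a target point $p$. The next center lies between $y$ and $p$.

\paragraph*{Algorithm.}
\begin{description}
\item[Step 0:] (\emph{Initialization.}) Set $x\leftarrow0$.
\item[Step 1:] (\emph{Cycle initialization.}) Call the oracle at $x$. Set $\hat f$ to $f_x+2\bar q+\rho\delta^2$, rounded upward by at most $\rho\delta^2$. Set $y\leftarrow x$ and $p\leftarrow x$.
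\item[Step 2:] (\emph{Bundle.}) Set $z\leftarrow(1-\tau)y+\tau p$. Draw new $S$ and $e$, and compute a new bundle of $T_0$ elements.
\item[Step 3:] (\emph{Aggregation.}) Compute $t^*$, $\nu$ and $\tilde\xi$. If $\phi_{t^*}+2\eta>\hat f-\tau\eps\delta/8$, go to Step 5.
\item[Step 4:] (\emph{Serious step.}) Decrease $\hat f$ by $\tau\eps\delta/8$. Set $y\leftarrow z-\nu\tilde\xi$, rounded to precision $d/10$. If this is serious step number $1/\tau$ of the cycle, set $x\leftarrow z+\Xi(u_{t^*})$, rounded to precision $\eps\delta/(32L)$, and go to Step 1. Otherwise go to Step 2.
\item[Step 5:] (\emph{Null step.}) If $\tilde\xi=0$, or if the number of null steps in the cycle, including this one, exceeds $16\tau^2B$, then \textbf{stop} and return $x$. Otherwise, replace $p$ by the projection of $p-h\tilde\xi/\norm{\tilde\xi}$ onto the ball of radius $\delta$ around $x$, rounded within this ball to precision $h^2/(10\delta)$. Go to Step 2.
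\end{description}

\section{Convergence Analysis}\label{sec_conv}

Let $\Omega_x$ be the set of indices that are nearly active at some point within distance $\eps/\rho$ of $x$.

\begin{assumption}\label{as1}
Every $F_\omega$ has a $\rho$-Lipschitz gradient on $\R^n$. Moreover, $f\ge0$ and $f(0)\le\Delta$.
\end{assumption}

\begin{assumption}\label{as2}
Let $f(x)\le f(0)$. On the ball of radius $\eps/\rho$ around $x$, the functions $F_\omega$, $\omega\in\Omega_x$, have gradients of norm at most $L$. Modulo constants, their restrictions to this ball span a space of dimension at most $k$.
\end{assumption}

\begin{assumption}\label{as3}
The oracle satisfies \eqref{oracle} with a fixed nearly active selection $\omega(\cdot)$.
\end{assumption}

\begin{definition}
A point $x$ is \emph{approximately stationary} if there is $\bar x$ with $\norm{\bar x-x}\le\eps/\rho$ and $\dist(0,\partial f(\bar x))\le\eps$.
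\end{definition}

Consider a cycle with $f(x)\le f(0)$. Let $\bar F_\omega(y)$ be the average of $F_\omega$ over the sphere of radius $\delta$ around $y$, and put $\bar f=\sup_{\omega\in\Omega_x}\bar F_\omega$. Then $\bar f\le f+\rho\delta^2/2$. For a center $z$ with $\norm{z-x}\le2\delta$ and for $\omega\in\Omega_x$, define
\[
g_\omega=\nabla F_\omega(z),\quad \ell_\omega(y)=\bar F_\omega(z)+g_\omega^\top(y-z),\quad R_\omega(a)=F_\omega(z+a)-F_\omega(z)-g_\omega^\top a .
\]
Let $P$ be the orthogonal projection onto the span of these $g_\omega$, which has dimension at most $k$. Since $\norm{\nabla\bar F_\omega(z)-g_\omega}\le\rho\delta$, we have
\begin{equation}\label{lin}
|\bar F_\omega(y)-\ell_\omega(y)|\le3\rho\delta\norm{y-z}\qquad\text{for }\norm{y-z}\le4\delta.
\end{equation}
In this section, $m\le k$ and $n\ge\exp(C\Lambda)$ with $C$ sufficiently large. In particular, $s\ge\sqrt n\ge Ck$.

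\begin{lemma}\label{lem_conc}
There is an absolute constant $C_0\ge4$ such that, for fixed $x$ and $z$, the following statements hold with probability at least $1-n^{-1/2}$, where $\eta_0=C_0\rho\delta^2B^{-1/3}$.
\begin{enumerate}
\item[(i)] $\norm{PS^\top SP-P}\le1/20$ and $\norm{Pe}\le n^{-1/8}$.
\item[(ii)] Let $a$ and $b$ be orthogonal vectors of norm $\delta$ in the span of $e$ and the rows of $S$. Then, for all $\omega\in\Omega_x$,
\[
|R_\omega(a)-(\bar F_\omega(z)-F_\omega(z))|\le\eta_0\qquad\text{and}\qquad|\nabla R_\omega(a)^\top b|\le\eta_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard facts. For a fixed unit vector $v$ and $0<t<1$, the probability of $|\norm{Sv}^2-1|>t$ is at most $2\exp(-st^2/C)$ \cite{DG}. A $1$-Lipschitz function of a uniformly random orthonormal pair in $\R^n$ deviates from its mean by more than $t$ with probability at most $2\exp(-nt^2/C)$ \cite{MS}.

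The first fact, applied on a $1/4$-net of the unit sphere in the range of $P$, gives the first part of (i) except with probability $2\cdot9^k\exp(-s/C)$. The mean of $\norm{Pe}^2$ is at most $k/n$, so the second part fails with probability at most $kn^{-3/4}$.

For (ii), rescale so that $\rho=\delta=1$. On the unit ball, the remainders $R_\omega$ span a space $\mathcal R$ of dimension at most $k$. The Lipschitz constant of the gradient is a norm on $\mathcal R$, and every $R_\omega$ has norm at most one. Let $R\in\mathcal R$ have norm at most one, and let $\bar R$ be its mean over the unit sphere. The functions $R(a)-\bar R$ and $\nabla R(a)^\top b$ of an orthonormal pair $(a,b)$ are $2$-Lipschitz and bounded by one. Both have mean zero, the second because it is odd in $b$.

Take $B^{-1/2}$-nets of the unit ball of $\mathcal R$ and of the orthonormal pairs in $\R^{s+1}$. Their product has at most $\exp(Cs\ln(2B))$ elements. The random orthonormal family maps each fixed pair to a uniformly random pair in $\R^n$. By the second fact, except with probability $\exp(-s)$, both functions are bounded by $C\sqrt{\ln(2B)/B}$ on the nets. They are linear in $R$, so passing to arbitrary $R$ and $(a,b)$ adds at most $CB^{-1/2}$. The total is at most $C_0B^{-1/3}$. Finally, the spherical mean of $R_\omega$ is $\bar F_\omega(z)-F_\omega(z)$.
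\end{proof}

We call a sketch \emph{good} if (i) and (ii) hold. The choices of $C_1$, $C_4$ and $n$ ensure that
\begin{equation}\label{small}
2\bar q+\bar r\delta+\eta_0+\delta Ln^{-1/8}\le\eta/2\qquad\text{and}\qquad \rho\delta\le10^{-3}\eps .
\end{equation}
In particular, $4\rho\delta d\le\eta$ and $d(\bar r+2\rho\delta)\le\eta$.

\begin{lemma}\label{lem_agg}
Suppose that the sketch is good. Let $\omega_t$ be the index selected at $z+\Xi(u_t)$, let $\ell=\sum_t\lambda_t\ell_{\omega_t}$, and let $g$ be the gradient of $\ell$. Then
\begin{enumerate}
\item[(a)] $\norm{\tilde\xi-g}\le\bar r+2\rho\delta$ and $f(z+\Xi(u_{t^*}))\le\phi_{t^*}+\eta$;
\item[(b)] $\phi_{t^*}\le\ell(z)-0.97d\norm g+5006\eta$;
\item[(c)] $\norm{\nu\tilde\xi}\le1.1d$, and some point $y^\circ$ within $d/10$ of $z-\nu\tilde\xi$ satisfies $\bar f(y^\circ)\le\phi_{t^*}+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The repeated calls select the same pieces, so (a) follows from \eqref{oracle} and \eqref{small}. By Lemma \ref{lem_conc}, for all $\omega\in\Omega_x$ and $\norm u\le d$,
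\[
|F_\omega(z+\Xi(u))-\ell_\omega(z+S^\top u)|\le\eta_0+\delta Ln^{-1/8}.
\]
The range of $\Xi'(u)$ is orthogonal to $\Xi(u)$. Direct computation gives $d\norm{\Xi'(u)}\le\delta$ and $dB\norm u/\pi(u)\le\delta$. Up to an error of norm $\bar r$, the vector $\xi_t$ equals $g_{\omega_t}+\nabla R_{\omega_t}(\Xi(u_t))$. Thus \eqref{tilt} differs from $Sg_{\omega_t}$ by at most $(\bar r\delta+\eta_0+\delta Ln^{-1/8})/d$. Together with \eqref{small} and the rounding errors, these bounds give
\begin{equation}\label{three}
\begin{gathered}
|\phi_t-\ell_{\omega_t}(z+S^\top u_t)|\le\eta,\qquad \norm{\sigma_t-Sg_{\omega_t}}\le\eta/d,\\
\ell_\omega(z+S^\top u_t)\le\phi_t+\eta\quad\text{for all }\omega\in\Omega_x .
\end{gathered}
\end{equation}
It follows that $|a_t(u)-\ell_{\omega_t}(z+S^\top u)|\le3\eta$ for $\norm u\le d$.

By \eqref{three}, Lemma \ref{lem_cuts} applies with $W$ equal to the range of $SP$. Use it with $u=u^*$. The convex function $a_t+\frac\mu2\norm\cdot^2$ has gradient $\sigma_t+\mu u_t$ at $u_t$, so \eqref{nomargin} yields
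\begin{equation}\label{gap}
\phi_{t^*}+\frac\mu2\norm{u_{t^*}}^2\le\psi(u^*)+3\eta .
\end{equation}
By the choice of the multipliers, $\psi(u^*)\le\ell(z)-d\norm{Sg}+3\eta+\mu d^2/2$. Since $\norm{Sg}\ge0.97\norm g$, we obtain (b).

For every $t$, \eqref{three} gives $a_t(u_{t^*})\le\phi_{t^*}+4\eta$. Hence $\psi(u_{t^*})\le\psi(u^*)+7\eta$ by \eqref{gap}, and strong convexity implies $\norm{u_{t^*}-u^*}\le0.04d$. Since $\nu\le1/\mu$, both $\nu\norm{\sigma-Sg}$ and $\nu\norm{\tilde\xi-g}$ are at most $10^{-4}d$. As $\nu\norm\sigma\le d$, we get $\nu\norm g\le1.04d$ and $\norm{\nu\tilde\xi}\le1.1d$.

Put $y^\circ=z+PS^\top u_{t^*}$. Then
\[
y^\circ-z+\nu\tilde\xi=PS^\top(u_{t^*}-u^*)-\nu PS^\top(\sigma-Sg)-\nu(PS^\top Sg-g)+\nu(\tilde\xi-g).
\]
Because $\norm{PS^\top}\le1.03$, this vector has norm at most $d/10$. Finally, $\ell_\omega(y^\circ)=\ell_\omega(z+S^\top u_{t^*})$ for all $\omega\in\Omega_x$. Thus \eqref{lin} and \eqref{three} give $\bar f(y^\circ)\le\phi_{t^*}+\eta+4\rho\delta d\le\phi_{t^*}+2\eta$.
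\end{proof}

\begin{lemma}\label{lem_cycle}
Suppose that $f(x)\le f(0)$ and that all sketches of the cycle are good. Then the cycle either decreases $f$ at the basic point by at least $\eps\delta/16$, or stops at an approximately stationary point.
\end{lemma}
\begin{proof}
We always have $\norm{p-x}\le\delta$. After a serious step, the new value of $\norm{y-x}$ is at most $(1-\tau)\norm{y-x}+\tau\delta+1.2d$. By induction, $y$ and $z$ stay within $2\delta$ of $x$, so Lemma \ref{lem_agg} applies throughout. There is always a point $y^\circ$ with
\begin{equation}\label{inv}
\norm{y^\circ-y}\le d/4\qquad\text{and}\qquad\bar f(y^\circ)\le\hat f .
\end{equation}
Initially we take $y^\circ=x$, and Lemma \ref{lem_agg}(c) restores \eqref{inv} after each serious step.

The initial level lies between $f(x)$ and $f(x)+3\bar q+2\rho\delta^2\le f(x)+\eps\delta/32$. After $1/\tau$ serious steps it has dropped by $\eps\delta/8$. Rounding the new basic point changes $f$ by at most $\eps\delta/32$. By Lemma \ref{lem_agg}(a), a completed cycle gives the claimed decrease.

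Suppose now that some $x^*$ with $\norm{x^*-x}\le\delta$ satisfies $f(x^*)\le f(x)-\eps\delta$. We show that the cycle does not stop. Consider a null step. Since $\norm{y^\circ-z}\le4\tau\delta$, $\norm{x^*-z}\le3\delta$ and $\hat f\ge f(x)-\eps\delta/8$, relations \eqref{lin} and \eqref{inv} give
\[
\ell(y)\le\hat f+12\tau\rho\delta^2+\tfrac14d\norm g,\qquad \ell(x^*)\le\hat f-\tfrac78\eps\delta+10\rho\delta^2 .
\]
The null step condition and Lemma \ref{lem_agg}(b) give
\[
\ell(z)>\hat f-\tfrac18\tau\eps\delta+0.97d\norm g-5008\eta .
\]
Substituting these into $\ell(z)=(1-\tau)\ell(y)+\tau\ell(x^*)+\tau g^\top(p-x^*)$, we obtain
\[
g^\top(p-x^*)>0.72\,\frac d\tau\norm g+\tfrac34\eps\delta-22\rho\delta^2-5008\frac\eta\tau\ \ge\ 1.44h\norm g+\tfrac12\eps\delta .
\]
We have $\norm{\tilde\xi-g}\le\eps/10$, $\norm{p-x^*}\le2\delta$ and $h\le\delta/4$. Therefore $\tilde\xi^\top(p-x^*)>1.44h\norm{\tilde\xi}$, and in particular $\tilde\xi\neq0$.

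The update in Step 5 thus decreases $\norm{p-x^*}^2$ by at least $1.88h^2$, and rounding adds at most $0.4h^2$. Initially $\norm{p-x^*}\le\delta$, so at most $\delta^2/h^2=16\tau^2B$ null steps occur. Hence the cycle does not stop.

Consequently, if the cycle stops, then $f>f(x)-\eps\delta$ on the closed ball of radius $\delta$ around $x$. The function $f+\eps\norm{\cdot-x}$ then attains its minimum over this ball at an interior point $\bar x$. This gives $\dist(0,\partial f(\bar x))\le\eps$.
\end{proof}

\begin{theorem}\label{thm_upper}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{as1}--\ref{as3} hold, and let $\chi\le1/C$, $C\Lambda\le m\le k$ and $n\ge(2kT_\eps L/\eps)^C$. Then the algorithm can be run with memory $m$. With probability at least $2/3$, it returns an approximately stationary point after at most
\[
C\Lambda^5\,kT_\eps\big[(k/m)^{1/3}+(k/m)\chi^2\big]
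\]
oracle calls.
\end{theorem}
\begin{proof}
While all sketches are good, Lemma \ref{lem_cycle} limits the number of cycles to $1+16\Delta/(\eps\delta)=O(T_\eps)$. Each cycle uses at most $1/\tau+16\tau^2B+1=O(B^{1/3}+B\chi^2)$ bundles, and each bundle costs $2T_0$ calls. Since $B\le C_3k\Lambda^3/m$, the stated count follows.

Every sketch is independent of its center and its basic point. By Lemma \ref{lem_conc} and the lower bound on $n$, a bad sketch occurs within this number of bundles with probability at most $1/3$. We abort the run if it exceeds the stated count or if a stored quantity leaves the range established above. This can happen only after a bad sketch.

The stored data are $x$, $y$, $p$, one partial sum, one bundle, the initial level and the counters. For each vector or value, the ratio of its range to its precision is at most $\exp(O(\Lambda))$. The full vectors and the scalars take $O(n\Lambda)$ bits. The sketches take $O(T_0s\Lambda)$ bits, which is at most $mn/2$ for large $C_3$. The total is at most $mn$.
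\end{proof}

\section{Lower Complexity Bound}\label{sec_lower}

We now construct a problem on which every method with memory $m$ is slow. It consists of $T$ stages that must be passed in order. Each stage has $N$ locks, and opening one lock takes a number of calls proportional to $k$.

\paragraph*{Parameters.}
Let $\bar r=0$, $\chi\le1$ and $m\ge1$. Suppose that $k/m$ and $T_\eps$ exceed a large constant and that $n\ge(kT_\eps)^C$. Rescaling $x$ and $f$ preserves $T_\eps$, $\chi$ and $L/\eps$. We may therefore take $\eps=1/100$ and let $\rho\ge4$ be a large absolute constant. Then $\Delta$ and $\bar q\le1/2$ are constant multiples of $T_\eps$ and $\chi$. The auxiliary notation of Sections \ref{sec_method} and \ref{sec_conv} is no longer in use.

With a large absolute constant $C_5$, put
\begin{gather*}
T=\lfloor\Delta/77\rfloor,\qquad \kappa=\lfloor k/4\rfloor,\qquad \gamma=\sqrt{1000m/k},\\
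N=\Big\lfloor\min\Big\{\max\Big\{(80\gamma)^{-2/3},\Big(\frac{\bar q}{20\gamma}\Big)^2\Big\},\frac{k^{2/3}}{C_5}\Big\}\Big\rfloor\ge1,\qquad b=10\sqrt N\gamma .
\end{gather*}
If $b\le\bar q/2$, let $\Gamma=0$. Otherwise $Nb\le1/8$, and we let $\Gamma=2b$. In both cases, $b\le1/4$ and $N\Gamma\le1/4$. With another large constant $C_6$, let
\[
D=2+2\kappa+T(N+1),\qquad \zeta=\frac{4\sqrt ND^4}{\gamma},\qquad L_0=\frac{81\zeta\kappa D}{\gamma},\qquad R=4L_0+C_6T.
\]

\paragraph*{The objective function.}
Write $x=(v,y)\in\R^{n_1}\times\R^{n_2}$, where $n_1=\lfloor n/2\rfloor$. A \emph{lock} is a pair $j=(s,i)$ with $0\le s<T$ and $1\le i\le N$. Draw the following independently:
\begin{itemize}
\item the rows $a_1,\dots,a_\kappa$ of a matrix $A$, and one vector $u_j$ for each lock, from $\mathcal N(0,I_{n_1}/n_1)$;
\item one vector $w_j$ for each lock from $\mathcal N(0,I_\kappa)$;
\item a uniformly random orthonormal family $e_1,\dots,e_T$ in $\R^{n_2}$.
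\end{itemize}
Put $t_s=e_s^\top y$ and $g_j=\sqrt Nu_j+\zeta A^\top w_j$. The second term of $g_j$ masks the useful direction $u_j$.

Call the data \emph{regular} if all $\norm{w_j}_\infty\le D$ and the matrix with rows $a_i$ and $u_j$ has all its singular values in $[1/2,2]$. Standard Gaussian estimates show that this has probability at least $0.99$. For regular data, $\norm{g_j}\le2L_0$ and
\begin{equation}\label{mask}
|g_j^\top v-\sqrt Nu_j^\top v|\le\frac{\gamma}{81}L_0\norm{Av}_\infty .
\end{equation}

Let $\Phi(t)=\frac12+\frac1\pi\arctan t$. Let $\theta(t)$ equal $0$ for $t\le1$, $2(t-1)^2$ on $[1,\frac32]$, $1-2(2-t)^2$ on $[\frac32,2]$, and $1$ for $t\ge2$. Then $(\theta')^2=8\min\{\theta,1-\theta\}$. Writing $\theta_s=\theta(t_s)$ and $\theta_{T+1}=0$, define
\[
G=\sum_{s=1}^T\big(\max\{-t_s-1,0\}^2-8\theta_s-\theta_{s+1}\Phi(t_s)\big),\qquad
H_s=\sum_{l\le s}(1-\theta_l)+\sum_{l>s}\theta_l .
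\]
Thus $H_s$ measures the distance from the configuration in which exactly $s$ stages have been passed. We have
\begin{equation}\label{GH}
-9T\le G\le\norm y^2,\qquad H_s+H_{s'}\ge|s-s'|,\qquad \norm{\nabla H_s}^2\le8H_s .
\end{equation}
The objective is $77T$ plus the maximum of the following $D$ pieces:
\begin{align*}
&\text{outer piece:}&&2\norm x^2-R^2,\\
&\text{floor:}&&G+\norm v^2-68,\\
&\text{walls:}&&G\pm L_0a_i^\top v-68,&&1\le i\le\kappa,\\
&\text{locks:}&&G-4H_s-g_j^\top v-i\Gamma,&&j=(s,i),\\
&\text{links:}&&G-4H_s-1-\Phi(t_{s+1}),&&0\le s<T .
\end{align*}
We call all but the first piece \emph{inner}. The \emph{height} of an inner piece is its value minus $G$. For regular data, inner pieces are at most $\norm x^2+2L_0\norm x$. Hence only the outer piece is nearly active when $\norm x\ge3R/2$.

\paragraph*{The oracle.}
Order the pieces as follows: the outer piece, the floor, the walls, and then, stage by stage, the $N$ locks followed by the link. The \emph{score} of a piece is its value, except that in a lock $g_j^\top v$ is replaced by zero when $|g_j^\top v|\le\bar q/2$. The oracle selects the first piece with the largest score and returns its exact value and gradient. Scores differ from values by at most $\bar q/2$, so Assumption \ref{as3} holds.

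\begin{lemma}\label{lem_class}
For regular data, Assumptions \ref{as1} and \ref{as2} hold with some $L\le(kT_\eps)^C$. In fact, $\Omega_x$ has at most $k$ elements for every $x$.
\end{lemma}
\begin{proof}
In the variables $t_s$, the second derivatives of the inner pieces form tridiagonal matrices with bounded entries. Thus all gradients are $\rho$-Lipschitz for an absolute $\rho$. The floor gives $f\ge0$, and $f(0)\le77T\le\Delta$. The outer piece confines the initial level set to $\norm x\le R$, so we may take $L=CR$.

Let a lock $j=(s,i)$ be nearly active at $x'=(v',y')$, where $\norm{x'-x}\le1$. Compare it with the average of the floor and the highest wall. By \eqref{mask},
\begin{equation}\label{active}
4H_s(x')+\tfrac12\norm{v'}^2\le69+\sqrt N|u_j^\top v'| .
\end{equation}
If $|u_j^\top v|\le1$, this gives $H_s(x')\le C\sqrt N$. By \eqref{GH}, the function $\sqrt{H_s}$ is $\sqrt2$-Lipschitz, so also $H_s(x)\le C\sqrt N$. Again by \eqref{GH}, only $C\sqrt N$ stages have this property. They contain $CN^{3/2}$ locks.

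Inequality \eqref{active} also implies $\norm v\le C\sqrt N$. Hence at most $4\norm v^2\le CN$ locks have $|u_j^\top v|>1$. A nearly active link has $4H_s(x')\le69$, which leaves $O(1)$ links. Altogether $|\Omega_x|\le2+2\kappa+CN^{3/2}\le k$ for large $C_5$.
\end{proof}

\begin{lemma}\label{lem_nonstat}
For regular data, $\dist(0,\partial f(x))>\eps$ whenever $t_T\le3/2$ or $\norm x\ge3R/2$.
\end{lemma}
\begin{proof}
The second case is clear, so let $t_T\le3/2$. We first find a direction $d$ with $\norm d\le\sqrt2$ along which every inner piece of maximal height has derivative at most $-1/18$. Every inner piece $F$ satisfies
\begin{equation}\label{mono}
\partial F/\partial t_s\le-2\max\{-t_s-1,0\}-4\theta'(t_s)-\theta_{s+1}\Phi'(t_s)\le0 .
\end{equation}
Also, $\Phi'\ge1/(5\pi)$ on $[-2,2]$. We use the first of the following cases that applies.

\emph{Case 1: some $t_s\le-2$.} Take $d=(0,e_s)$.

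\emph{Case 2: $\sum_s\min\{\theta_s,1-\theta_s\}\ge1/8$.} The vector $\sum_s\theta'(t_s)e_s$ has norm at least one. Take its normalization as the $y$-part of $d$, and zero as the $v$-part.

\emph{Case 3: $\theta_s<1/8$ and $\theta_{s+1}>7/8$ for some $s$.} Take $d=(0,e_s)$, and note that $7/(40\pi)>1/18$.

\emph{Case 4: none of the above.} Then there is $p<T$ with $\theta_s>7/8$ for $s\le p$ and $\theta_s<1/8$ for $s>p$. Moreover $H_p<1/8$, so $H_s>7/8$ for $s\ne p$. The link of stage $p$ and the floor show that the maximal height is at least $\max\{-5/2,\norm v^2-68\}$. No other link attains it.

By regularity, there is $v^*$ with $\norm{v^*}\le8$ and $Av^*=0$ such that $g_j^\top v^*$ equals $4$ for the locks of stage $p$ and $0$ for all other locks. At $(v^*,y)$, the floor, the walls and the locks have height at most $-7/2$. These pieces are convex in $v$. Those of maximal height at $x$ therefore decrease along $v^*-v$ at a rate of at least
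\[
\max\{1,\norm v^2-65\}\ge(\norm v+8)/17 .
\]
Take $d=\big((v^*-v)/(\norm v+8),\,e_{p+1}\big)$. By \eqref{mono}, the second component increases no inner piece. It decreases the link of stage $p$ at a rate of at least $1/(5\pi)$. This completes the construction of $d$.

If the outer piece is inactive, the claim follows, since $\partial f(x)$ is the convex hull of the active gradients. If it is active, comparison with the floor gives $\norm x\ge R/2$. Every active inner piece satisfies $\nabla F(x)^\top x\ge-CT$. Indeed, each term $t_s\,\partial F/\partial t_s$ is bounded below by a constant, and comparison with the floor gives $\nabla_vF^\top v\ge-68$. For large $C_6$, all active pieces, including the outer one, then have derivative at most $-1/20$ along $d-2x/\norm x$. This vector has norm less than $4$, so $\dist(0,\partial f(x))\ge1/80$.
\end{proof}

\paragraph*{The memory bottleneck.}
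The next lemma shows that a new mask cannot be removed with the stored state and $\kappa/2$ linear combinations of the rows of $A$.

\begin{lemma}\label{lem_memory}
Let $A$, $u$ and $w$ be independent and distributed as above, and let $g=\sqrt Nu+\zeta A^\top w$. Let $\alpha$ range over a set of size at most $D^{\kappa/2}$, and let $E_\alpha\subset\R^\kappa$ be fixed subspaces of dimension at most $\kappa/2$. For each of the $2^{mn}$ states $\varsigma$, let $X_{\varsigma,\alpha}$ be a vector of norm at most one that is a function of $g$ and of the restriction of $A^\top$ to $E_\alpha$. Then, for every function $\varsigma(A)$,
\[
\Pr\big(|X_{\varsigma(A),\alpha}^\top u|>\gamma\text{ for some }\alpha\big)\le\exp(-n)+2D^{-\kappa/2}.
\]
\end{lemma}
\begin{proof}
Fix $(\varsigma,\alpha)$, and call $|X_{\varsigma,\alpha}^\top u|>\gamma$ a \emph{success}. Let $P_{\varsigma,\alpha}(A)$ be its probability given $A$. With the same $A$, perform $J=\lfloor\kappa/4\rfloor$ trials with independent pairs $(u^l,w^l)$. Let $E^l$ be the span of $E_\alpha$ and $w^1,\dots,w^{l-1}$. Call trial $l$ \emph{fresh} if $\dist(w^l,E^l)\ge D^{-4}$. Let $\mathcal S$ be the event that all trials are fresh successes.

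A standard Gaussian vector in dimension $\nu$ has norm less than $a$ with probability at most $a^\nu$. The codimension of $E^l$ is at least $\kappa/4$. Hence, given $A$ and the earlier trials, a trial fails to be fresh with probability at most $\beta:=D^{-\kappa}$. It follows that
\begin{equation}\label{below}
\Pr(\mathcal S\mid A)\ge\beta^J\qquad\text{whenever }P_{\varsigma,\alpha}(A)\ge2\beta .
\end{equation}

For an upper bound, condition on $w^1,\dots,w^l$, on $u^1,\dots,u^{l-1}$ and on the restriction of $A^\top$ to $E^l$. This determines the earlier outcomes. If trial $l$ is fresh, its vector $X$ is a function of $\sqrt Nu^l+\zeta az$. Here $a\ge D^{-4}$ is known, and $z\sim\mathcal N(0,I/n_1)$ is independent of $u^l$. Divide this sum by $\sqrt{N+\zeta^2a^2}$ to obtain $z'\sim\mathcal N(0,I/n_1)$. Gaussian regression gives
\[
u^l=cz'+u',\qquad c=\sqrt{N/(N+\zeta^2a^2)}\le\gamma/4,
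\]
where $u'$ is a centered Gaussian vector, independent of $z'$, with covariance at most $I/n_1$. A success requires $\norm{z'}>2$ or $|X^\top u'|>\gamma/2$. This has probability at most $3\exp(-\gamma^2n_1/8)$.

Since $J\ge k/20$ and $n_1\ge n/3$, we obtain $\Pr(\mathcal S)\le3^J\exp(-2mn)$. By \eqref{below}, the probability that $P_{\varsigma,\alpha}(A)\ge2\beta$ for some pair $(\varsigma,\alpha)$ is at most
\[
2^{mn}D^{\kappa/2}(3/\beta)^J\exp(-2mn)\le\exp(-n),
\]
because $n\ge Ck^2\ln D$. For every other $A$, summing over $\alpha$ gives at most $2\beta D^{\kappa/2}$.
\end{proof}

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ with the following property. Let $1\le m\le k/C$, $T_\eps\ge C$, $\bar r=0$ and $\chi\le1$. Let $L/\eps$ and $n$ be at least $(kT_\eps)^C$. Consider any randomized method with memory $m$ that makes at most
\[
\frac1C\,kT_\eps\min\big\{(k/m)^{1/3}+(k/m)\chi^2,\ k^{2/3}\big\}
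\]
oracle calls. Then there is a problem satisfying Assumptions \ref{as1}--\ref{as3} on which the method returns an approximately stationary point with probability less than $1/3$.
\end{theorem}
\begin{proof}
Let $K=\lfloor\kappa/2\rfloor$. For large $C$, the method makes fewer than $TNK$ calls. Regard its output as one more query, and fix its random string. Divide time into $TN$ phases of $K$ queries, indexed by the locks in their order.

\emph{An auxiliary run.} In phase $j=(s,i)$, answer the queries by the same score rule, but use only the pieces up to lock $j$ and replace $t_{s+1},\dots,t_T$ by zero. We claim that, with probability at least $0.9$, every query with $\norm x\le2R$ in every phase $j=(s,i)$ satisfies
\begin{equation}\label{good}
|t_{s'}|<1\ \text{ for all }s'>s,\qquad |u_{j'}^\top v|\le\gamma\norm v\ \text{ for all }j'\ge j .
\end{equation}

The queries of phase $j$ do not depend on $u_{j'}$ for $j'>j$. Given $e_1,\dots,e_s$, they do not depend on $e_{s'}$ for $s'>s$. Each corresponding inequality thus fails with probability at most $2\exp(-\gamma^2n_1/2)$ or $2\exp(-(n_2-T)/(8R^2))$, respectively. For large $n$, these probabilities sum to less than $0.05$.

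For $j'=j$, condition on the $e_l$ and on the pairs $(u_{j''},w_{j''})$ with $j''<j$. The state at the start of the phase is then a function $\varsigma(A)$. Let $\alpha$ be the list of pieces selected earlier in the phase. There are at most $D^K$ possible lists. Let $E_\alpha$ be spanned by the coordinate vectors of the walls in $\alpha$ and by the $w_{j''}$ of the locks $j''<j$ in $\alpha$.

For a prescribed state and list, all answers can be computed from $g_j$ and the restriction of $A^\top$ to $E_\alpha$. The same then holds for the next query. Apply Lemma \ref{lem_memory} to its normalized component $v/\norm v$, taken to be zero if $v=0$. Summing over at most $D$ phases gives a probability below $0.05$. This proves the claim.

\emph{Comparison with the true run.} Suppose that the data are regular and that \eqref{good} holds. We show that both oracles give the same answers, so that the runs coincide by induction. For $\norm x>2R$, both select the outer piece. Let $\norm x\le2R$. By \eqref{good}, the pieces up to lock $j$ have the same values and gradients in both runs. It suffices to show that no later piece has a larger score than all of them. We measure scores relative to $G$.

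Put $M=\max\{\norm v^2,L_0\norm{Av}_\infty\}$. If $M\ge81$, then \eqref{mask} and \eqref{good} bound all later scores by $(\sqrt N\gamma+\gamma/81)M\le M/10$. This is less than $M-68$, which is the score of the floor or of a wall.

If $M<81$, then $|g_{j'}^\top v|\le b$ for all $j'\ge j$. When $\Gamma=0$, these terms are deleted from the scores, so the later locks of stage $s$ tie with lock $j$. When $\Gamma=2b$, their scores are at most that of lock $j$ because of the offsets. In both cases, lock $j$ has score at least $-4H_s-1/2$, which exceeds the score of the link of stage $s$. For $s'>s$ we have $H_{s'}=H_s+s'-s$, so the pieces of later stages have scores at most $-4H_s-4+b$. The answers therefore agree.

\emph{Conclusion.} On this event, the output has $\norm x>2R$ or $t_T<1$. Since $\eps/\rho\le1/2$, Lemma \ref{lem_nonstat} shows that it is not approximately stationary. Averaging over the random string, we find regular data for which the success probability is at most $0.1/0.99$. By Lemma \ref{lem_class}, these data define an admissible problem.
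\end{proof}

\section{Conclusions}\label{sec_concl}

In the parameter range where they match, Theorems \ref{thm_upper} and \ref{thm_lower} determine, up to logarithmic factors, how memory and inexactness affect the complexity of the nonconvex problem \eqref{problem}. A logarithmic number of stored vectors already gives the smooth order $\rho\Delta/\eps^2$, with polynomial dependence on $k$ and polylogarithmic dependence on $L$. The penalty for limited memory recurs in each of the roughly $\rho\Delta/\eps^2$ stages. Once $\chi$ exceeds $(m/k)^{1/3}$, it grows quadratically with the error.

The results concern oracle calls and stored information. The method needs the problem parameters, computes centroids, and reads dense random matrices from its random string, so we make no claim about its practical running time. The inexactness in the lower bound comes from selecting a nearly active piece. We have not shown that additive errors alone force the same cost. The bounds also leave a gap when $(k/m)\chi^2>k^{2/3}$, which can occur only for $m<k^{1/3}$. These questions, and the extension to general locally Lipschitz objectives, remain for future work.

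\end{document}
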